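\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\x}{\boldsymbol{\beta}}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\f}{\mathbf f}
\newcommand{\obs}{\mathbf y}
\newcommand{\noise}{\boldsymbol{\xi}}
\newcommand{\probe}{\boldsymbol{\chi}}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\model}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

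\title{Convex recovery with expanders in any norm:\\ an escape theorem for sparse binary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian measurements, Gordon's escape theorem gives recovery guarantees for every structure-inducing norm. Expander matrices are much cheaper to store and apply, but they have been analyzed one model at a time, often at a large cost in the number of rows. We prove an escape theorem for random binary matrices with $d$ ones per column. It applies to an arbitrary set in $\R^p$, loses only an absolute constant, and allows $d$ to be as small as a multiple of $\sqrt{\log p}$. The Gaussian width is replaced by a width with respect to sparse noise, and the Euclidean norm by an interpolation between $\ell_1$ and $\ell_2$.

The theorem yields uniform recovery guarantees in the model-based norm. With $O(\log p)$ ones per column, signals with $s$ Haar wavelet coefficients are recovered from $O(s\log p)$ rows, and signals on $k$ out of $M$ blocks of length $g$ from $O(kg+k\log M)$ rows. For $N\times N$ matrices of rank $r$, nuclear norm minimization succeeds with $O(rN)$ rows and only $O(\sqrt{\log N})$ ones per column. For this ensemble and $r\le N/\log^2N$, no decoder can improve either of these two orders while keeping the other.
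\end{abstract}

\section{Introduction}

Suppose that a vector $\x^\star\in\R^p$ is observed through $\obs=\X\x^\star$, where $\X\in\R^{n\times p}$ and $n\le p$. Suppose also that $\x^\star$ is close to a model $\model\subseteq\R^p$, such as the block-sparse vectors or the low-rank matrices. The convex approach picks a norm that reflects the model and solves
\begin{equation}\label{eq:BP}
\min_{\x}\|\x\|\quad\text{subject to: }\obs=\X\x .
\end{equation}
One would like a single matrix for which every $\x^\star$ is recovered with an error bound in that same norm:
\begin{equation}\label{eq:goal}
\|\widehat\x-\x^\star\|\le C_1\inf_{\x\in\model}\|\x^\star-\x\| .
\end{equation}

\noindent\textbf{Dense measurement matrices:}
Let $\X$ be standard Gaussian, and let $\K$ be a bounded set with Gaussian width $w(\K)=\E\sup_{\z\in\K}|\ip{\mathbf g}{\z}|$. The escape theorem, or low $M^*$ estimate \cite{gordon,ptj}, says that with high probability
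\begin{equation}\label{eq:gordon}
\|\X\z\|_2\ge c\sqrt n\,\|\z\|_2-Cw(\K)\qquad\forall\z\in\K .
\end{equation}
This reduces the analysis of \eqref{eq:BP}, for any norm, to the computation of one expectation \cite{crpw}. The drawback is that each product with $\X$ takes $np$ operations.

\medskip
\noindent\textbf{Sparse measurement matrices:}
The following standard ensemble needs only $dp$ additions.

\begin{definition}\label{def:X}
Let $n=2Bd$, and split the rows into $d$ \emph{layers} of $2B$ rows. In a \emph{random expander matrix} $\X\in\{0,1\}^{n\times p}$ of degree $d$, each column has a single one in each layer. The $dp$ positions are uniform and independent.
\end{definition}

For the $\ell_1$-norm and $s$-sparse signals, lossless expansion gives \eqref{eq:goal} with the Gaussian order $n=O(s\log(p/s))$ \cite{bgiks}. The proof goes through a restricted isometry property in $\ell_1$ (RIP-1). The Euclidean RIP is not available, since at this number of rows it essentially forces dense columns \cite{nn}.

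\medskip
\noindent\textbf{Model-based recovery with expanders:}
Model-based versions of RIP-1 were combined with non-convex decoders in \cite{ir,bbc}. Kyrillidis, Bah, Hasheminezhad, Tran-Dinh, Baldassarre and Cevher \cite{source} proposed to use expanders with the convex program \eqref{eq:BP} and to measure the error in the model-based norm. They proved \eqref{eq:goal} for the $\ell_{2,1}$-norm, provided that the expansion constant is of order $1/g$, where $g$ is the block length, and they left other models and objectives open. Their argument compares the model norm with $\ell_1$, and this comparison is costly for norms far from $\ell_1$.

\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, is a counterpart of \eqref{eq:gordon} for random expander matrices and arbitrary sets. As in the Gaussian case, it reduces \eqref{eq:goal} to an estimate for the dual norm of a random vector with independent coordinates (Corollary \ref{cor:general}). We carry out this estimate for low rank, for block sparsity, and for sparsity in an orthonormal basis (Corollary \ref{cor:models}). For low rank the resulting degree is of order $\sqrt{\log N}$, and Theorem \ref{thm:lower} shows that this is the true threshold for the ensemble.

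The proof does not use RIP-1. It bounds the information that a vector in the kernel can carry about the rows adjacent to its large coordinates, and then couples those rows to independent noise.

\section{Preliminaries}

Vectors and matrices are in boldface, and $[p]=\{1,\dots,p\}$. We write $z_1^*\ge z_2^*\ge\cdots$ for the sorted magnitudes of the entries of $\z$. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\mathrm{KL}$ is relative entropy. The letters $C,c$ denote positive absolute constants that may change from line to line. When $p=N^2$, we identify $\R^p$ with the $N\times N$ matrices and write $\|\cdot\|_*$ for the nuclear norm.

\medskip
\noindent\textbf{The interpolation norm:} For real $k\ge1$, let
\[
\|\z\|_{(k)}:=\max\{\ip{\mathbf u}{\z}:\|\mathbf u\|_\infty\le1,\ \|\mathbf u\|_2^2\le k\}
=\min_{\z=\z'+\z''}\big(\|\z'\|_1+\sqrt k\,\|\z''\|_2\big).
\]
This is the largest norm that is bounded by both $\|\cdot\|_1$ and $\sqrt k\|\cdot\|_2$. In particular, $\|\cdot\|_{(1)}=\|\cdot\|_2$.

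\medskip
\noindent\textbf{The sparse width:} A \emph{$v$-probe} is a random vector $\probe\in\R^p$ with i.i.d.\ coordinates, each of which has variance at most $v$ and is a finite sum of independent symmetric variables with values in $[-1,1]$. Define
\[
W(\K,v):=\sup_{v\text{-probes }\probe}\ \E\sup_{\z\in\K}|\ip{\probe}{\z}| .
\]
Rescaling a probe gives the first inequality below. The central limit theorem gives the second:
\begin{equation}\label{eq:W}
W(\K,\lambda v)\le\sqrt\lambda\,W(\K,v)\quad(\lambda\ge1),\qquad \sqrt v\,w(\K)\le W(\K,v).
\end{equation}

\noindent\textbf{Standard tools:} We use the following facts, taken from \cite{lt,blm} and, for the last one, \cite{dr}.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item (Sudakov) A bounded set $\K$ contains a Euclidean $\delta$-net with at most $\exp(Cw(\K)^2/\delta^2)$ points.
\item (Contraction) If the $\chi_i$ are independent and symmetric and the $\phi_i$ are $1$-Lipschitz, then $\E\sup_{\K}\sum_i\chi_i\phi_i(z_i)\le\E\sup_{\K}\sum_i\chi_iz_i$.
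\item (Talagrand) For $x\ge1$, a convex $\lambda$-Lipschitz function of independent signs exceeds its mean by $C\lambda\sqrt x$ with probability at most $e^{-x}$.
\item (Negative association) Throw balls with non-negative weights independently into bins. The number of bins whose load reaches a given threshold satisfies the Chernoff bounds.
\end{enumerate}

\section{Problem statement}

The next definition records the only property of a model that we need.

\begin{definition}\label{def:model}
A set $\model\subseteq\R^p$ is a \emph{$(k,\Lambda)$-model} for the norm $\|\cdot\|$ if
\[
\|\x+\z\|\ge\|\x\|+\|\z\|-2\Lambda\|\z\|_{(k)}\qquad\forall\x\in\model,\ \z\in\R^p .
\]
\end{definition}

For example, the $k$-block-sparse vectors form a $(k,1)$-model for $\ell_{2,1}$, and the matrices of rank at most $k$ form one for the nuclear norm; see Section \ref{sec:cor}.

\medskip
\noindent\textsc{Question:} \textit{Given an arbitrary norm and a model for it, how many rows and how many ones per column does a random expander matrix need for \eqref{eq:goal}? Is there a single criterion, like the Gaussian width, that gives sufficient conditions for all norms?}

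\section{Main result}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\X$ be a random expander matrix, let $k\ge1$, and assume that
\begin{equation}\label{eq:hyp}
C_0kd\le n\le p,\qquad d\ge\frac{C_0\log p}{\sqrt L},\qquad\text{where } L:=\max\Big\{1,\ \log\frac{n}{k(d\log p)^3}\Big\}.
\end{equation}
Then for every bounded set $\K\subset\R^p$, with probability at least $1-1/p$,
\begin{equation}\label{eq:main}
\|\X\z\|_{(kd)}\ \ge\ c_0\,d\,\|\z\|_{(k)}-W\big(\K,\,kd^2/n\big)\qquad\forall\z\in\K .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:degree}
The condition on $d$ holds whenever $d\ge C_0\log p$. It also holds if $n\ge k\sqrt p$ and $d\ge C\sqrt{\log p}$, for $C$ large. Indeed, $C\sqrt{\log p}\le d<C_0\log p$ forces $p$ to be so large that $(d\log p)^3\le p^{1/4}$, and then $L\ge\frac14\log p$.
\end{remark}

The theorem gives a recovery guarantee that also covers noisy measurements.

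\begin{corollary}\label{cor:general}
Let $\model$ be a $(k,\Lambda)$-model for a norm with unit ball $\K$, and let $0<\epsilon\le1/4$. Assume \eqref{eq:hyp} and
\begin{equation}\label{eq:crit}
\Lambda\,W(\K,kd^2/n)\le c_0\,\epsilon\,d .
\end{equation}
With probability at least $1-1/p$, the following holds for all $\x^\star$, $\noise$ and $\delta\ge\|\noise\|_{(kd)}$. If $\obs=\X\x^\star+\noise$ and $\widehat\x$ minimizes $\|\x\|$ subject to $\|\obs-\X\x\|_{(kd)}\le\delta$, then
\[
\|\widehat\x-\x^\star\|\le\frac{2}{1-2\epsilon}\,\inf_{\x\in\model}\|\x^\star-\x\|+\frac{C\Lambda\delta}{d}.
\]
\end{corollary}

Since $\|\noise\|_{(kd)}\le\min\{\|\noise\|_1,\sqrt{kd}\,\|\noise\|_2\}$, this handles both $\ell_1$-bounded and $\ell_2$-bounded noise.

\begin{corollary}\label{cor:models}
Let $n\le p$. The hypotheses of Corollary \ref{cor:general} hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
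\item \emph{Low rank.} The norm is $\|\cdot\|_*$ on $N\times N$ matrices, $\model$ is the set of matrices of rank at most $r$, $(k,\Lambda)=(r,1)$, and
\[
n\ge C\epsilon^{-2}rN,\qquad C\epsilon^{-1}\sqrt{\log N}\le d\le\sqrt N .
\]
\item \emph{Block sparsity.} The norm is $\|\z\|_{2,1}=\sum_{\mathcal G}\|\z_{\mathcal G}\|_2$ for a partition of $[p]$ into $M\ge2$ groups of size $g$, $\model$ is the set of vectors supported on $k$ groups, $\Lambda=1$, and
\[
n\ge Ck\big(d+\epsilon^{-2}(g+\log M)\big),\qquad d\ge C\big(\epsilon^{-1}\log M+\sqrt{\log g}\,\big).
\]
\item \emph{Sparsity in a basis.} The norm is $\|\U\z\|_1$ for an orthogonal matrix $\U$, and $\model=\{\x:\U\x\text{ is $s$-sparse}\}$. With $\mu=\max_{i,j}|U_{ij}|$ and $\kappa=\max_j\sum_i|U_{ij}|$, we take $\Lambda=\min\{\kappa,\sqrt s\}$ and $k=s/\Lambda^2$, and
\[
n\ge Cs\big(d+\epsilon^{-2}\log p\big),\qquad d\ge C\epsilon^{-1}\mu\kappa\log p .
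\]
\end{enumerate}
\end{corollary}

Part (a) makes no incoherence assumption. In part (c), the Haar basis has $\mu\le1$ and $\kappa\le1+\sqrt2$, and the Hadamard basis has $\mu\kappa=1$. In both cases $d=O(\log p)$ and $n=O(s\log p)$ suffice, although $\X$ acts on the signal itself and not on its coefficients.

Our last result shows that part (a) is sharp in both parameters.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there are $c_A>0$ and $N_A$ with the following property. Let $N\ge N_A$, $p=N^2$ and $1\le r\le N/\log^2N$. Suppose that $n<rN$, or that $n\le ArN$ and $d\le c_A\sqrt{\log N}$. Then, with probability at least $0.9$ over the random expander matrix $\X$, no map $\Delta:\R^n\to\R^p$ satisfies
\begin{equation}\label{eq:decoder}
\|\Delta(\X\z)-\z\|_*\le A\min_{\operatorname{rank}\x\le r}\|\z-\x\|_*\qquad\forall\z .
\end{equation}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

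We fix a small absolute constant $\eta>0$, put $c_0=\eta/2$, and take $C_0$ large in terms of $\eta$. The constants $C,c$ in this section do not depend on $\eta$. By \eqref{eq:hyp}, both $B$ and $p$ are large.

Label the rows of each layer by $[B]\times\{\pm1\}$, and let $(h_l(i),\sigma_l(i))$ be the row of column $i$ in layer $l$. We call $h_l(i)$ the \emph{bucket} of $i$. Subtracting paired rows gives a matrix $\Ph\in\R^{dB\times p}$ with
\[
(\Ph\z)_{l,j}=\sum_{i:\,h_l(i)=j}\sigma_l(i)z_i .
\]

Let $v=kd^2/n$ and $W=W(\K,v)$. We may assume that $\K$ is compact, convex and symmetric, and that $W>0$. Define
\[
\psi(x)=\min\{|x|,kx^2\},\qquad\Psi(\z)=\sum_i\psi(z_i),\qquad\T=\{\z\in(\eta d/W)\K:\Psi(\z)\le1\}.
\]
The set $\T$ is compact and symmetric, and
\begin{equation}\label{eq:T}
W(\T,v)\le\eta d .
\end{equation}
Call $\z\in\T$ a \emph{violator} if $\Psi(\z)=1$ and $\|\X\z\|_{(kd)}\le\eta d$. Splitting the entries at magnitude $1/k$ shows that $\Psi(\z)\le1$ implies $\|\z\|_{(k)}\le2$. If \eqref{eq:main} fails at $\z$, choose $\theta>0$ with $\Psi(\theta\z)=1$. Then $\theta\|\X\z\|_{(kd)}+\theta W<\eta d$, so $\theta\z$ is a violator. It therefore suffices to show that a violator exists with probability at most $1/p$.

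Let $T$ be the largest integer with $2^T\le2^{-10}B$. For $0\le t<T$, put
\[
s_t=2^{t+1}-1,\qquad S=s_{T-1},\qquad\gamma=\min\{1,d/\log p\},\qquad\omega_t=1+\gamma\log(B/s_t),\qquad s_*=kd^2\log^3p .
\]
Then $2^{-12}B\le S\le2^{-10}B$. From \eqref{eq:hyp} and $1\le L\le\log p$ we obtain
\begin{equation}\label{eq:par}
d\gamma L\ge C_0\log p,\qquad d\gamma\ge C_0,\qquad d\ge C_0\sqrt{\log p},\qquad n\ge dL\ge C_0\log p .
\end{equation}
If $s_t\le s_*$, then $\omega_t\ge\gamma\log(eB/s_t)\ge\gamma L$. Consequently,
\begin{equation}\label{eq:omega}
d\omega_t\ge C_0\log p\ \text{ if }s_t\le s_*,\qquad\text{and}\qquad ds_t\omega_t\ge C_0\log p\ \text{ for all }t .
\end{equation}

We need four lemmas. The first is a small-ball argument which shows that a violator has most of its mass on $S$ coordinates.

\begin{lemma}\label{lem:tail}
With probability at least $1-p^{-2}$, every violator satisfies $\sum_{m\le S}\psi(z_m^*)\ge1/2$.
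\end{lemma}

\begin{proof}
Let $\tau(\z)$ be the Euclidean distance from $\z$ to the $S$-sparse vectors. Fix $\z$ with $\tau(\z)>0$, and put $\theta=\tau(\z)/\sqrt S$ and $x_i=\min\{1,z_i^2/\theta^2\}$. Either $S$ of the $x_i$ equal $1$, or no entry outside the largest $S$ is truncated. In both cases $\sum_ix_i\ge S$.

The load $\sum_{h_l(i)=j}x_i$ of a bucket has mean at least $2^{-12}$ and variance at most its mean. By the Paley--Zygmund inequality and (T4), at least $cn$ of the $dB$ buckets have load at least $2^{-13}$, except with probability $e^{-cn}$. Given the $h_l$, the corresponding entries of $\Ph\z$ are independent Rademacher sums with variance at least $2^{-13}\theta^2$. Each exceeds half its standard deviation in magnitude with probability at least $3/16$. Hence, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:small}
\PP\big(\|\Ph\z\|_1<c_1\sqrt{dn}\,\tau(\z)\big)\le2e^{-2c_1n}.
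\end{equation}

By \eqref{eq:W} and \eqref{eq:T}, $w(\T)\le\eta\sqrt{n/k}$. By (T1), $\T$ has a $\delta$-net of size at most $e^{c_1n}$ with $\delta=C\eta/\sqrt k$. Let $\mathcal V$ be the set of vectors in $\T-\T$ of Euclidean norm at most $\delta$. For fixed $\bb\in\{\pm1\}^{dB}$, the vector $\Ph^\top\bb$ is a sum of $d$ independent sign vectors. So $\sup_{\z\in\mathcal V}\ip{\Ph^\top\bb}{\z}$ has mean at most $C\sqrt d\,w(\T)$, and it is a convex $\sqrt d\,\delta$-Lipschitz function of the signs. By (T3) and a union bound over $\bb$,
\[
\sup_{\z\in\mathcal V}\|\Ph\z\|_1\le C\eta\sqrt{dn/k},
\]
except with probability $2^{n/2}e^{-n}$. Apply \eqref{eq:small} on the net, and use that $\tau$ is $1$-Lipschitz and $n\ge C_0\log p$. With probability at least $1-p^{-2}$,
\[
c_1\sqrt{dn}\,\tau(\z)\le\|\Ph\z\|_1+C\eta\sqrt{dn/k}\qquad\forall\z\in\T .
\]
A violator has $\|\Ph\z\|_1\le\|\X\z\|_1\le\sqrt{n/(kd)}\,\|\X\z\|_{(kd)}\le\eta\sqrt{dn/k}$. Thus $\sum_{m>S}\psi(z_m^*)\le k\tau(\z)^2\le C\eta^2\le1/2$.
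\end{proof}

The second lemma counts the possible patterns of large coordinates. Let $\alpha_t=(72ks_t\log p)^{-1/2}$. Let $\F_t$ consist of those $\f\in\{0,\pm1\}^p$ with exactly $s_t$ non-zero entries for which some $\z\in\T$ has $f_iz_i\ge\alpha_t$ on the support of $\f$.

\begin{lemma}\label{lem:count}
For $0\le t<T$, we have $|\F_t|\le\exp(\eta\,ds_t\omega_t)$.
\end{lemma}

\begin{proof}
Write $s=s_t$ and $\alpha=\alpha_t$. If $s\le s_*$, use $|\F_t|\le(2p)^s$ and \eqref{eq:omega}. Otherwise $\rho:=s/(n\log^3p)$ lies in $[v,1]$. Let $\probe$ have i.i.d.\ coordinates that equal $\pm1$ with probability $\rho/2$ each, and $0$ otherwise. By \eqref{eq:W} and \eqref{eq:T},
\[
\E\sup_{\z\in\T}\ip{\probe}{\z}\le\eta d\sqrt{\rho/v}=\eta\sqrt{s/(k\log^3p)}\le\frac{\alpha s}{\log p}=:R .
\]
Let $\phi$ be the nearest-point map from $\R$ onto $[-\alpha,\alpha]$. For $\f\in\F_t$ with support $\mathcal J$, say that $\probe$ \emph{encodes} $\f$ if
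\[
\probe=\f\ \text{ on }\mathcal J\qquad\text{and}\qquad\sup_{\z\in\T}\Big|\sum_{i\notin\mathcal J}\chi_i\phi(z_i)\Big|\le2R .
\]
The absolute value can be dropped, because $\T$ is symmetric and $\phi$ is odd. By (T2), the supremum has mean at most $R$. The two conditions are independent, so $\probe$ encodes $\f$ with probability at least $\frac12(\rho/2)^s$.

Now fix $\probe$, and let $\widehat\z$ maximize $\sum_i\chi_i\phi(z_i)$ over $\T$. If $\probe$ encodes $\f$, comparison with the vector that witnesses $\f\in\F_t$ gives
\[
\sum_{i\in\mathcal J}f_i\phi(\widehat z_i)\ge\alpha s-4R .
\]
So $|\widehat z_i|\ge\alpha/2$ for all but $8s/\log p$ indices $i\in\mathcal J$. Since $k\alpha\le1$, we have $\psi(\alpha/2)=1/(288s\log p)$, and therefore $\widehat\z$ has at most $288s\log p$ entries of that size. Thus a single $\probe$ encodes at most
\[
2^s(288e\log p)^s(p+1)^{8s/\log p}\le(C\log p)^s
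\]
vectors. Taking expectations gives $|\F_t|\le2(2/\rho)^s(C\log p)^s\le(B/s)^s(Cd\log^4p)^s$. By \eqref{eq:par}, $\eta d\gamma\ge1$ and $\log(Cd\log^4p)\le\log(Cd^9)\le\eta d$, which proves the claim.
\end{proof}

The third lemma contains all the expansion that we use. For a sequence $j_1,\dots,j_q$ of distinct columns, let $\pi_l(m)$ be the least $m'$ with $h_l(j_{m'})=h_l(j_m)$. Call the pair $(m,l)$ a \emph{leader} if $\pi_l(m)=m$, and a \emph{follower} otherwise.

\begin{lemma}\label{lem:exp}
With probability at least $1-2p^{-2}$, both of the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For all $t$ and all $\f\in\F_t$, every ordering of the support of $\f$ has at most $ds_t/4$ followers.
\item For all $q$, every sequence of $q$ distinct columns satisfies
$\sum_{\text{followers }(m,l)}\log_+\big(B/\pi_l(m)\big)\le8q(d+\log p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
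Fix a sequence and reveal its buckets in order. Given the past, $\pi_l(m)$ takes each value $m'<m$ with probability at most $1/B$.

(i) The number of followers does not depend on the ordering. Since $s_t\le2^{-10}B$, it exceeds $ds_t/4$ with probability at most $2^{ds_t}(s_t/B)^{ds_t/4}\le\exp(-ds_t\omega_t/8)$. By Lemma \ref{lem:count} and \eqref{eq:omega}, the sum over $t$ and $\f$ is at most $p^{-2}$.

(ii) Let $Y$ be the sum in (ii). Each pair $(m,l)$ contributes a factor to $e^{Y/2}$ whose conditional mean is at most $1+B^{-1}\sum_{m'\le B}\sqrt{B/m'}\le3$. So $\E e^{Y/2}\le3^{qd}$, and the bound fails with probability at most $p^{-4q}$. The sum over all sequences is at most $\sum_{q\ge1}p^{-3q}\le p^{-2}$.
\end{proof}

The last lemma is a three-point transport inequality of the type introduced by Marton \cite{marton}. Let $\mu_\rho$ be the law with $\mu_\rho(\pm1)=\rho/2$ and $\mu_\rho(0)=1-\rho$.

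\begin{lemma}\label{lem:couple}
Let $0<\rho\le1/2$, and let $\zeta$ have law $\nu$ on $\{0,\pm1\}$. There is a coupling with $\zeta'\sim\mu_\rho$ such that $G=\zeta-\E[\zeta'\mid\zeta]$ satisfies
\[
\E\,\frac{G^2}{\zeta^2+\rho}\le24\,\mathrm{KL}(\nu\|\mu_\rho).
\]
\end{lemma}

\begin{proof}
Take a maximal coupling, so that $\PP(\zeta'\ne x\mid\zeta=x)=(1-\mu_\rho(x)/\nu(x))_+$. Let $H=\sum_{x=\pm1}(\sqrt{\nu(x)}-\sqrt{\mu_\rho(x)})^2$. The comparison between Hellinger distance and relative entropy gives $H\le\mathrm{KL}(\nu\|\mu_\rho)$. We use that $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$ for $a>b\ge0$.

The values $x=\pm1$ contribute at most $4\sum_{x=\pm1}(\nu(x)-\mu_\rho(x))_+^2/\nu(x)\le16H$. The value $0$ contributes only if $\rho':=1-\nu(0)<\rho$. Its contribution is then at most $(\rho-\rho')^2/(\nu(0)\rho)\le8(\sqrt\rho-\sqrt{\rho'})^2\le8H$, by the triangle inequality in $\R^2$.
\end{proof}

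We now prove the theorem. Suppose that a violator exists with probability greater than $1/p$. Then, with probability at least $p^{-2}$, a violator exists and the conclusions of Lemmas \ref{lem:tail} and \ref{lem:exp} hold. For each such $\X$, fix one violator $\z=\z(\X)$.

\medskip
\noindent\textbf{Step 1: fixing the profile.}
Rank the coordinates of $\z$ by magnitude, breaking ties by index. \emph{Level} $t$ consists of the $2^t$ coordinates with ranks $2^t,\dots,s_t$. List the coordinates as $j_1,\dots,j_p$: first the levels $0,\dots,T-1$ in turn, each in order of index, and then the remaining coordinates in order of rank. For $m\le S$, let $t(m)$ be the level of $j_m$, and let $\varepsilon_m\in\{\pm1\}$ be the sign of $z_{j_m}$, with sign $+1$ at zero.

Let $a_t$ be the smallest integer power of $2$ that is at least $\max\{z^*_{s_t},p^{-2}\}$. Since $\|\z\|_\infty\le1$, the non-increasing sequence $(a_t)$ has at most $2^{T+2\log_2p}\le p^3$ possible values. So it is constant on a sub-event $\mathcal E$ with $\PP(\mathcal E)\ge p^{-5}$. \emph{From now on, laws and expectations are conditional on $\mathcal E$ unless stated otherwise, and the $a_t$ are deterministic.}

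Put $a_{-1}=a_0$ and $\lambda_t=2^t\psi(a_t)$. Entries in level $t$ or later have magnitude at most $a_{t-1}$. Also, $\psi(a_t)\le4\psi(z^*_{s_t})+2p^{-2}$. Together with Lemma \ref{lem:tail}, this gives
\begin{equation}\label{eq:mass}
\frac12\le\sum_t2^t\psi(a_{t-1})\le3\sum_t\lambda_t\le15 .
\end{equation}
Call $t$ \emph{significant} if $\lambda_t\ge1/(18\log p)$. Since $T\le1.5\log p$, the significant $\lambda_t$ sum to at least $1/12$. For significant $t$ we have $a_t>2p^{-2}$ and $ka_t^2\ge1/(18s_t\log p)$. Hence $z^*_{s_t}\ge a_t/2\ge\alpha_t$, and the sign pattern of the $s_t$ largest entries belongs to $\F_t$.

Set $u_t=\min\{1,ka_t\}$ for significant $t$, and $u_t=0$ otherwise. Then $2^tu_ta_t=\lambda_t$ for significant $t$, and
\begin{equation}\label{eq:u}
\sum_t2^tu_t^2\le k\sum_t\lambda_t\le5k .
\end{equation}

\noindent\textbf{Step 2: a test vector.}
For each leader $(m,l)$ with $m\le S$, put $b_{l,h_l(j_m)}=u_{t(m)}\varepsilon_m\sigma_l(j_m)$. Set the other entries of $\bb\in\R^{dB}$ to zero. Then $\|\bb\|_\infty\le1$ and $\|\bb\|_2^2\le5kd$, so
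\[
\ip{\bb}{\Ph\z}=\ip{(\bb,-\bb)}{\X\z}\le\sqrt{10}\,\|\X\z\|_{(kd)}\le4\eta d .
\]

A \emph{query} is a triple $e=(m,l,i)\in[S]\times[d]\times[p]$. We order queries lexicographically, and write $u_e=u_{t(m)}$ and $z_e=z_i$. The level of $e$ is $t(m)$. The query is \emph{active} if $(m,l)$ is a leader, $i\ne j_m$, and $h_l(i)\notin\{h_l(j_1),\dots,h_l(j_{m-1})\}$. In that case $i$ comes after $j_m$ in the list. The \emph{answer} to $e$ is
\[
\zeta_e=\begin{cases}\varepsilon_m\sigma_l(j_m)\sigma_l(i)&\text{if $e$ is active and }h_l(i)=h_l(j_m),\\ 0&\text{otherwise.}\end{cases}
\]
With this notation,
\[
\ip{\bb}{\Ph\z}=\sum_{\text{leaders }(m,l),\ m\le S}u_{t(m)}|z_{j_m}|+\sum_eu_ez_e\zeta_e .
\]
By Lemma \ref{lem:exp}(i), a significant level has at least $d2^t-ds_t/4\ge d2^{t-1}$ leaders. Each contributes at least $u_ta_t/2$, so the first sum is at least $d/48$. Therefore, on $\mathcal E$,
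\begin{equation}\label{eq:large}
-\sum_eu_ez_e\zeta_e\ge\frac d{48}-4\eta d .
\end{equation}

\noindent\textbf{Step 3: the answers carry little information.}
For an active query, let $\rho_e=1/(B-o)\le2/B$, where $o$ is the number of leaders $(m',l)$ with $m'<m$. For an inactive query, let $\rho_e=0$. Let $\Pi_t=(j_m,\varepsilon_m)_{m\le s_t}$, and let $\mathcal H_e$ be the $\sigma$-field generated by $\Pi_{t(m)}$ and the answers before $e$. These $\sigma$-fields increase with $e$.

A column $i$ lies in one of the buckets $h_l(j_1),\dots,h_l(j_{m-1})$ exactly when it is one of $j_1,\dots,j_{m-1}$ or some answer $\zeta_{(m',l,i)}$ with $m'<m$ is non-zero. So $\mathcal H_e$ determines $\rho_e$ and whether $e$ is active. Let $\nu_e$ be the law of $\zeta_e$ given $\mathcal H_e$. We claim that for significant $t$,
\begin{equation}\label{eq:info}
D_t:=\sum_{e\text{ of level }t}\E\,\mathrm{KL}(\nu_e\|\mu_{\rho_e})\le6\eta\,d\,2^t\omega_t .
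\end{equation}

Fix a possible value $\Pi$ of $\Pi_t$. Run the queries with $m\le s_t$ on an \emph{unconditioned} matrix, using the fixed list $\Pi$. Given the earlier answers and the buckets of the earlier leaders, the columns outside those buckets are independent and uniform on the remaining $B-o$ buckets of layer $l$, and they have fresh signs. So in this experiment each answer has conditional law $\mu_{\rho_e}$ given the earlier answers.

The true answers agree with those of the experiment on $\mathcal E\cap\{\Pi_t=\Pi\}$. Conditionally on this event, their law therefore has density at most $1/\PP(\mathcal E\cap\{\Pi_t=\Pi\})$ with respect to the law in the experiment. Apply the chain rule for relative entropy, drop the non-negative terms of the earlier levels, and average over $\Pi$. This bounds $D_t$ by the entropy of $\Pi_t$ plus $\log(1/\PP(\mathcal E))$.

The list $\Pi_t$ is determined by an element of $\F_t$ and a partition of its support into levels. There are at most $\prod_{t'\le t}2^{s_{t'}}\le4^{s_t}$ such partitions. By Lemma \ref{lem:count} and \eqref{eq:omega},
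\[
D_t\le\eta ds_t\omega_t+s_t\log4+5\log p\le3\eta ds_t\omega_t,
\]
which proves \eqref{eq:info}.

\medskip
\noindent\textbf{Step 4: coupling to a probe.}
For each active query, draw $\zeta'_e$ given $\zeta_e$ by applying Lemma \ref{lem:couple} to $\nu_e$ and $\rho_e$, using a new independent auxiliary variable. For inactive queries put $\zeta'_e=0$. Given $\mathcal H_e$ and the earlier auxiliary variables, $\zeta'_e$ has law $\mu_{\rho_e}$. In particular, given the earlier $\zeta'$, it is symmetric and is non-zero with probability at most $2/B$.

The function $(x_e)\mapsto\sup_{\z'\in\T}|\sum_eu_ez'_ex_e|$ is deterministic and convex. The $\mu_\rho$-mean of a convex function on $\R$ is non-decreasing in $\rho$. So we may replace the $\zeta'_e$ one at a time, from last to first, by independent variables of law $\mu_{2/B}$, without decreasing the mean of this function. After the replacement, the coefficients of $z'_1,\dots,z'_p$ form a probe. By \eqref{eq:u}, its variance is at most $10kd/B=20v$. By \eqref{eq:W} and \eqref{eq:T},
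\begin{equation}\label{eq:probe}
\E\Big|\sum_eu_ez_e\zeta'_e\Big|\le W(\T,20v)\le5\eta d .
\end{equation}

\noindent\textbf{Step 5: the cost of the coupling.}
Let $G_e=\zeta_e-\E[\zeta'_e\mid\X]$. This is the variable $G$ of Lemma \ref{lem:couple} for $\nu_e$ and $\rho_e$. Since $\z$ is a function of $\X$, the Cauchy--Schwarz inequality gives
\[
\Big|\E\sum_eu_ez_e(\zeta_e-\zeta'_e)\Big|=\Big|\E\sum_eu_ez_eG_e\Big|\le\sqrt{A_1A_2},
\]
where, with $t$ denoting the level of $e$,
\[
A_1=\E\sum_{e\text{ active}}\omega_t\frac{u_t}{a_{t-1}}z_e^2(\zeta_e^2+\rho_e),\qquad
A_2=\E\sum_{e\text{ active}}\frac{u_ta_{t-1}}{\omega_t}\cdot\frac{G_e^2}{\zeta_e^2+\rho_e}.
\]
We have $u_ta_{t-1}\le\psi(a_{t-1})$. Lemma \ref{lem:couple}, \eqref{eq:info} and \eqref{eq:mass} then give $A_2\le24\cdot6\cdot15\,\eta d$.

For an active query, $|z_e|\le a_{t-1}$, so $(u_t/a_{t-1})z_e^2\le\psi(z_e)$. Also, $\omega_{t(m)}\le1+\gamma\log(B/m)$. Since $\Psi(\z)=1$, the terms of $A_1$ that contain $\rho_e$ sum to at most
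\[
\frac{2d}B\sum_{m\le B}\big(1+\log(B/m)\big)\le4d .
\]
The answer to $(m,l,j_{m'})$ is non-zero only if $(m',l)$ is a follower and $\pi_l(m')=m$. So the terms that contain $\zeta_e^2$ sum to at most $\sum_i\psi(z_i)Y_i$, where
\[
Y_{j_{m'}}=d+\gamma\sum_{l:\ (m',l)\text{ follower}}\log_+\big(B/\pi_l(m')\big).
\]
For every $q$, the $q$ largest coordinates are among the first $\min\{2q,p\}$ in the list. By Lemma \ref{lem:exp}(ii), their $Y_i$ sum to at most $qd+16\gamma q(d+\log p)\le33qd$. Summation by parts gives $\sum_i\psi(z_i)Y_i\le33d$. Hence $A_1\le37d$, and $\sqrt{A_1A_2}\le300\sqrt\eta\,d$.

Combining this with \eqref{eq:large} and \eqref{eq:probe} yields $1/48\le9\eta+300\sqrt\eta$. This is false for small $\eta$, and the theorem follows. \qed

\section{Proofs of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Let $\z=\widehat\x-\x^\star$, so that $\|\X\z\|_{(kd)}\le2\delta$. By homogeneity, \eqref{eq:main} and \eqref{eq:crit} give $\Lambda\|\z\|_{(k)}\le\epsilon\|\z\|+2\Lambda\delta/(c_0d)$. For every $\x\in\model$,
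\[
\|\x\|+\|\x^\star-\x\|\ge\|\x^\star\|\ge\|\x^\star+\z\|\ge\|\x\|+\|\z\|-2\Lambda\|\z\|_{(k)}-\|\x^\star-\x\| .
\]
Thus $(1-2\epsilon)\|\z\|\le2\|\x^\star-\x\|+4\Lambda\delta/(c_0d)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:models}]
In each case, let $\probe$ be a $v$-probe with $v=kd^2/n$.

(a) Condition \eqref{eq:hyp} follows from Remark \ref{rem:degree}. Mirsky's inequality \cite{mirsky} for singular values states that $\|\x+\z\|_*\ge\sum_i|\sigma_i(\x)-\sigma_i(\z)|$. If $\x$ has rank at most $r$, the right side is at least $\|\x\|_*+\|\z\|_*-2\sum_{i\le r}\sigma_i(\z)$. The last sum is a norm bounded by the entrywise norms $\|\z\|_1$ and $\sqrt r\|\z\|_2$, and hence by $\|\z\|_{(r)}$. So $\model$ is an $(r,1)$-model.

Here $v\le1$. Seginer's theorem \cite{seginer} bounds the expected operator norm of a matrix with i.i.d.\ centered entries by $C$ times the expected largest Euclidean norm of a row or column. Put $\theta=6+2v\sqrt N/\log N$. The bound $\E e^{\lambda\chi_{ij}}\le\exp(v(\cosh\lambda-1))$ with $\lambda=\frac12\log N$ gives
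\[
\PP(|\chi_{ij}|>\theta+x)\le2N^{-3-x/2}\qquad(x\ge0).
\]
So the entries larger than $\theta$ have expected total square at most $C$. For the other entries, Bernstein's inequality bounds the expected largest squared norm of a row or column by $C(vN+\theta^2\log N)\le C(vN+\log N)$. Therefore $W/d\le C(\sqrt{rN/n}+\sqrt{\log N}/d)$, and \eqref{eq:crit} holds.

(b) If $g\le M$, then $d\ge C_0\log p$. Otherwise $n\ge k\sqrt p$ and $\log g\ge\frac12\log p$. In both cases Remark \ref{rem:degree} gives \eqref{eq:hyp}. The sum of any $k$ group norms of $\z$ is at most $\|\z\|_{(k)}$, so the triangle inequality shows that $\model$ is a $(k,1)$-model.

The vector $\probe_{\mathcal G}$ is a sum of independent centered vectors of norm at most $1$, with covariance at most $v\mathbf I$. For such a sum, Bousquet's inequality \cite{blm} gives $\|\probe_{\mathcal G}\|_2\le C(\E\|\probe_{\mathcal G}\|_2+\sqrt{vx}+x)$ with probability at least $1-e^{-x}$. Since $\E\|\probe_{\mathcal G}\|_2\le\sqrt{vg}$, a union bound over groups gives $W\le C(\sqrt{v(g+\log M)}+\log M)$. This implies \eqref{eq:crit}.

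(c) The columns of $\U$ are unit vectors, so $\kappa\ge1$ and $\mu\kappa\ge1$. Hence $1\le k\le s$, and \eqref{eq:hyp} holds. The sum of any $s$ magnitudes of entries of $\U\z$ is at most $\Lambda\|\z\|_1$ and at most $\Lambda\sqrt k\|\z\|_2$. So $\model$ is a $(k,\Lambda)$-model. Bernstein's inequality gives $\E\|\U\probe\|_\infty\le C(\sqrt{v\log p}+\mu\log p)$. Thus $\Lambda W/d\le C(\sqrt{s\log(p)/n}+\mu\kappa\log(p)/d)$, and \eqref{eq:crit} holds.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Suppose that \eqref{eq:decoder} holds, that $\z_0$ has rank at most $r$, and that $\X\z_1=\X\z_0$. Then $\Delta(\X\z_1)=\z_0$, so
\begin{equation}\label{eq:nec}
\|\z_0\|_*\le(A+1)\|\z_1\|_* .
\end{equation}
If $n<rN$, the kernel contains a non-zero matrix supported on the first $r$ rows, and \eqref{eq:nec} fails with $\z_1=\mathbf 0$. So assume that $rN\le n\le ArN$. We call the rows of $\X$ \emph{cells}, and reserve the words row and column for $N\times N$ matrices. The matrix $\z_0$ will be a sum of tree vectors of the kind used in \cite{gmm,hrt}.

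\medskip
\noindent\textbf{Small images have small preimages.}
Write $\X\X^\top=\sum_i\mathbf x_i\mathbf x_i^\top$. The $\mathbf x_i$ are independent, have squared norm $d$, and lie in the subspace of vectors whose $d$ layer sums are equal. If $\mathbf u$ is in this subspace and has mean entry $\bar u$, then
\[
\E\ip{\mathbf x_i}{\mathbf u}^2=\|\mathbf u\|_2^2/(2B)+(d^2-d)\bar u^2\ge\|\mathbf u\|_2^2/(2B).
\]
By the matrix Chernoff bound \cite{tropp12}, the least eigenvalue of $\X\X^\top$ on the subspace is at least $p/(4B)$, except with probability $ne^{-p/(8n)}=o(1)$. In that case every $\z_0$ has a partner $\z_1$ with $\X\z_1=\X\z_0$ and
\begin{equation}\label{eq:pre}
\|\z_1\|_*^2\le N\|\z_1\|_2^2\le\frac{4BN}{p}\|\X\z_0\|_2^2\le\frac{2Ar}d\|\X\z_0\|_2^2 .
\end{equation}

\noindent\textbf{Finding the roots.}
Let $\mathcal R$ be the set of $m=r\lfloor N/2\rfloor$ entries in the first $r$ rows and the last $\lfloor N/2\rfloor$ columns. Let $\mathcal L$ be the set of the other entries in those rows. Put $H=\lceil100A(A+1)^2\rceil$ and $t=Hd$. Call a cell \emph{heavy} if it contains at least $t$ entries of $\mathcal R$. Since $d/(3A)\le m/(2B)\le d/2$, a cell is heavy with probability at least
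\[
\binom mt(2B)^{-t}\Big(1-\frac1{2B}\Big)^m\ge(3AH)^{-Hd}e^{-d}=:e^{-C_Ad}.
\]
By (T4), with probability $1-o(1)$ every layer has at least $Be^{-C_Ad}\ge2r$ heavy cells.

In each of the $r$ rows in turn, we look for a \emph{root}. This is an entry of $\mathcal L$ whose $d$ cells are all heavy, and which shares neither a column nor a cell with an earlier root. Each row has at least $N/4$ candidates. They succeed independently, each with probability at least $(e^{-C_Ad}/4)^d$, which is at least $N^{-1/2}$ if $c_A$ is small. Taking the first success in each row, we find all $r$ roots with probability $1-o(1)$.

\medskip
\noindent\textbf{Cancelling the roots.}
In layer $l$, choose $t$ entries of $\mathcal R$ uniformly from the cell of each root, and let $\mathcal C_l$ be the union of these choices. Define
\[
\z_0=\mathbf 1_{\text{roots}}-\frac1t\sum_l\mathbf 1_{\mathcal C_l}.
\]
This matrix has rank at most $r$. Its restriction to $\mathcal L$ is a partial permutation matrix with $r$ ones, so $\|\z_0\|_*\ge r$.

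Condition on the cells of the entries of $\mathcal L$ and on the number of entries of $\mathcal R$ in every cell. This determines the roots. The layers remain independent, and each $\mathcal C_l$ is a uniform subset of $\mathcal R$ of size $rt$. Any two entries of $\mathcal R$ share a cell of layer $l$ with the same conditional probability $\beta_l$, and $\E\beta_l=1/(2B)$.

In layer $l$, the roots cancel against $\mathcal C_l$. What remains is the image of $-\mathbf v_l/t$, where $\mathbf v_l=\sum_{l'\ne l}\mathbf 1_{\mathcal C_{l'}}$ is conditionally independent of layer $l$. The conditional mean of the squared norm of this image is at most
\[
t^{-2}\big(\E\|\mathbf v_l\|_2^2+\beta_l(drt)^2\big)\le\frac{dr}t+d^2r^2\Big(\frac1m+\beta_l\Big).
\]
Summing over $l$ gives $\E\big[\|\X\z_0\|_2^2;\ \text{roots found}\big]\le dr\big(1/H+Cd^3/N\big)\le2dr/H$. By Markov's inequality, $\|\X\z_0\|_2^2\le40dr/H$ with probability at least $0.95-o(1)$. Then \eqref{eq:pre} gives $\|\z_1\|_*^2\le80Ar^2/H<r^2/(A+1)^2$, which contradicts \eqref{eq:nec}. \qed

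\section{Comparison to state-of-the-art}

\noindent\textbf{Block sparsity.}
The guarantee in \cite{source} needs an expansion constant below $1/(2+4g)$. The usual bounds for random expanders then give $n=O(kg^3\log(eM/k))$ and $d=O(g\log(eM/k))$. Corollary \ref{cor:models}(b) gives a guarantee of the same form with $n=O(kg+k\log M)$ and $d=O(\log M+\sqrt{\log g})$. In general this is beyond the reach of model RIP-1, which needs $\Omega(kg(1+\log_g(M/k)))$ rows for $k,g\ge2$ and a small isometry constant \cite{ir}. For $g=1$, the factor $\log(M/k)$ of \cite{bgiks} is sharper than our $\log M$.

\medskip
\noindent\textbf{General sets.}
The closest general result is due to Bourgain, Dirksen and Nelson \cite{bdn}, whose complexity parameter is also a width with respect to sparsified noise. They prove a two-sided Euclidean estimate for signed sparse matrices, which is a stronger type of conclusion. Their theorem assumes $n\gtrsim w(\K)^2\log^3n\,\log^5p$ and $d\gtrsim\log^6n\,\log^4p$, and on $k$-sparse vectors it needs $d\gtrsim k$. Theorem \ref{thm:main} keeps only the lower estimate, which is the one that recovery needs. It removes the logarithmic losses, and the norm $\|\cdot\|_{(k)}$ allows the degree to be independent of $k$.

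\medskip
\noindent\textbf{Low rank.}
Stable recovery from $O(rN)$ measurements is known for dense random maps \cite{cp,kkrt}. The rank expanders of \cite{koh} recover positive semidefinite matrices from that many measurements. They are built from dense Gaussian factors, and sparse versions are left open there. With Corollary \ref{cor:models}(a), the sketch costs $O(N^2\sqrt{\log N})$ additions for every rank, and changing one entry changes $O(\sqrt{\log N})$ measurements.

\medskip
\noindent\textbf{Subspaces.}
Let $k=1$, and let $\K$ be the unit sphere of an $r$-dimensional subspace. Then $W\le\sqrt{vr}$, and \eqref{eq:main} gives $\|\X\z\|_2/\sqrt d\ge c_0-\sqrt{r/n}$. We claim no novelty for this case. For the signed ensemble, Tropp \cite{tropp25} proved such a bound with $d=O(\log r)$, Huang, Rudelson and Tikhomirov \cite{hrt} ruled out constant $d$, and Beretta et al.\ \cite{beretta} study degrees below $\log r$.

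\medskip
\noindent\textbf{Techniques.}
Assigning each bucket to its first large coordinate goes back to \cite{bgiks}. Tikhomirov \cite{tikh} used the entropy of level sets to bound the norm of a sparse matrix on a subspace. Lemma \ref{lem:count} bounds such an entropy by planting the level set in a random set, in the spirit of the counting argument of Park and Pham \cite{pp}. Steps 3 to 5 adapt Marton's coupling method \cite{marton} to an adaptive exploration, with a separate information budget for each level.

\section{Conclusions}

A single width gives sufficient conditions for convex recovery with random expander matrices in any norm, and these conditions are sharp for low-rank matrices. We have not optimized the constants, and we do not claim that \eqref{eq:crit} is necessary for every norm. The lower bound on the degree concerns the ensemble of Definition \ref{def:X}. It leaves open whether some other matrix with $O(rN)$ rows and bounded degree satisfies \eqref{eq:decoder}.

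\end{document}
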